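# THE EXACT DISTRIBUTION OF MONOTONE PERCENTILE REGRESSION ESTIMATES IN A LOGISTIC MODEL

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: Exact Monotone Percentile Regression

Mathematics Subject Classification: Primary 62E15; Secondary 62G08, 60F10, 33D15

Key words and phrases: Isotonic percentiles, exact distributions, Chernoff's distribution, Rogers–Ramanujan function, sharp large deviations.

**1. INTRODUCTION.** A sample percentile has a normal limit, and it also has an exact distribution, which is beta on the probability scale. For the monotone percentile regression estimate of Robertson and Waltman (1968), the limit was found by Wright (1981). At a point of positive slope the error based on $r$ observations is of order $r^{-1/3}$, and the limit is the distribution of Chernoff (1964). Groeneboom (1989) showed that its density is $g(x)g(-x)/2$, where the Fourier transform of $g$ is the reciprocal of an Airy function. The closed forms known to us before passage to the limit rest on exchangeability, and so require a constant regression function (Sparre Andersen (1954); Soloff, Guntuboyina and Pitman (2019)). Is there a strictly increasing model in which the estimate has an exact distribution that stands to Chernoff's as the beta stands to the normal?

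We show that there is. Take a linear regression function, logistic errors and a doubly infinite, equally spaced design. For every percentile and every slope, the estimate is distributed as the median of all the observations plus an independent lattice variable, and both distributions are explicit. For the $\ell_1$ estimate, Groeneboom's formula holds in a deformed version, with the Rogers–Ramanujan function replacing the Airy function. At the center of an equally spaced design on a bounded interval, these formulas are correct up to an exponentially small error.

A smooth model is locally logistic, and this lets us use the exact solution more widely. For an equally spaced design and any model whose conditional log odds are smooth with nonvanishing slope, we find the upper tail probabilities of the $\ell_1$ estimate at interior points up to a factor $1+o(1)$. The result covers both moderate and large deviations. In smooth location models it shows that Wright's approximation is relatively accurate for standardized deviations $o(r^{1/12})$, and in general no further. Earlier results bound the absolute error for least squares (Han and Kato (2022)) or treat moderate deviations of Grenander-type estimators (Gao, Xiong and Zhao (2018); Gao, Jiang and Zhao (2023)).

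Several tools are borrowed. Bernoulli variables with geometric odds split into a charge and an independent random partition; see Okounkov (2001) and Balázs and Bowen (2018). Recursions like (4) are standard in lattice path counting (Handa and Mohanty (1980)). For the median, the weights in (8) are the terms in the decomposition of partitions by Durfee triangle given by Sharan and Straub (2025, Lemma 2.1). The Rogers–Ramanujan function and its Airy limit are known from area-weighted Dyck paths (Haug and Prellberg (2015)). The spectral treatment of a walk held against a curved barrier follows Ferrari and Spohn (2005) and Ioffe, Shlosman and Velenik (2015).

**2. EXACT DISTRIBUTION OF THE ESTIMATOR.** Fix $p\in(0,1)$, and let the observations $Y_k$ be indexed in the order of their observation points. Let $Q[i,j]$ be the $\lceil (j-i+1)p\rceil$th order statistic of $Y_i,\dots,Y_j$, and set

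$$\hat\theta(k)=\sup_{i\le k}\ \inf_{j\ge k}\ Q[i,j].\tag{1}$$

This is Wright's estimator at the observation points, with the rank rounded up.

For a threshold $t$, define a walk by $S_0=0$ and $S_k-S_{k-1}=2(p-I_{\{Y_k\le t\}})$. Then $Q[i,j]\le t$ if and only if $S_j\le S_{i-1}$. If $k$ ranges over $\mathbb Z$ and $Y_k\to\pm\infty$ as $k\to\pm\infty$, the infima in (1) are attained and $S$ has a last minimizer $U=U(t)$. Hence

$$\hat\theta(k)\le t\iff U\ge k.\tag{2}$$

If only $Y_{i+1},\dots,Y_j$ are used, (2) holds with the last minimizer $U'$ over $\{i,\dots,j\}$, and $U'=U$ whenever $i\le U\le j$. By *the Hoeffding bound* we mean the following estimate: $U=j$ implies $S_j\le S_i$ for any chosen $i$, so we apply Hoeffding's inequality to $S_j-S_i$ and sum over $j$.

In this section we assume that, for some $\delta>0$,

$$Y_k=\delta k+e_k\quad(k\in\mathbb Z),\qquad e_k\text{ independent},\qquad P\{e_k\le t\}=e^t/(1+e^t).\tag{3}$$

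Write $q=e^{-\delta}$, $z=e^t$, $(q)_n=\prod_{k=1}^n(1-q^k)$ and $\Theta(z)=\sum_{v\in\mathbb Z}z^vq^{v(v+1)/2}$. Define $a_n$ by $a_0=1$ and

$$\sum_{j=0}^n(-1)^j\frac{q^{jg_n}}{(q)_j}\,a_{n-j}=0\qquad(n\ge1),\tag{4}$$

with $g_n=\lfloor n/p\rfloor+1$. Define $b_n$ in the same way with $g_n=\lceil n/(1-p)\rceil-1$.

**THEOREM 1.** Assume (3). The medians of $Y_{-r},\dots,Y_r$ converge almost surely to a variable $\tilde Y$ with

$$P\{\tilde Y\le t\}=\Theta(z)^{-1}\sum_{v\ge0}z^vq^{v(v+1)/2}.$$

The formula

$$P\{M=m,N=n\}=(q)_\infty\,a_nb_m\,q^{-(n-m)(n-m+1)/2}\qquad(m,n\ge0)\tag{5}$$

defines a probability distribution. If $(M,N)$ has this distribution and is independent of $\tilde Y$, then

$$\hat\theta(0)\ \overset d=\ \tilde Y+\delta(N-M).\tag{6}$$

Also, $E(Y_0-\hat\theta(0))^+=\delta EM$ and $E(Y_0-\hat\theta(0))^-=\delta EN$.

If $\delta=\beta/r$ with $\beta>0$ fixed, and only $Y_{-r},\dots,Y_r$ are used in (1), the distribution functions of the two sides of (6) differ uniformly by $O(e^{-cr})$ for some $c=c(\beta,p)>0$.

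*Proof.* We first show that the solution of (4) is

$$a_n=\sum q^{k_1+\dots+k_n},\qquad\text{summed over integers }k_1<\dots<k_n\text{ with }k_i\ge g_i.$$

Denote this sum by $a_n$ for the moment. Since $g$ is nondecreasing, $a_{n-j}q^{jg_n}/(q)_j$ is the corresponding sum over sequences with $k_i\ge g_i$ whose first $n-j$ terms increase strictly and whose last $j$ terms are nonincreasing. Let $\sigma_j$ be the sum over those with $k_1<\dots<k_{n-j}\ge\dots\ge k_n$, and put $\sigma_{-1}=\sigma_n=0$. Comparing $k_{n-j}$ with $k_{n-j+1}$ gives $a_{n-j}q^{jg_n}/(q)_j=\sigma_j+\sigma_{j-1}$. The alternating sum vanishes, as required. The same argument applies to $b_n$.

Now fix $t$ and set

$$M_t=\operatorname{card}\{k\le U:Y_k>t\},\qquad N_t=\operatorname{card}\{k>U:Y_k\le t\},$$

$$V(t)=\operatorname{card}\{k>0:Y_k\le t\}-\operatorname{card}\{k\le0:Y_k>t\}.$$

Moving the cut from $0$ to $U$ shows that $V=U+N_t-M_t$.

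The walk is positive at all positive times if and only if, for each $i$, the $i$th positive index with $Y_k\le t$ exceeds $i/p$. It is nonnegative at all negative times if and only if, for each $i$, the $i$th index $k\ge0$ with $Y_{-k}>t$ satisfies $k+1\ge i/(1-p)$. The odds of $\{Y_k\le t\}$ are $zq^k$. Therefore

$$P\{U=0,M_t=m,N_t=n\}=\frac{a_nz^n}{\prod_{k\ge1}(1+zq^k)}\cdot\frac{b_mz^{-m}}{\prod_{k\ge0}(1+q^k/z)}=\frac{(q)_\infty a_nb_mz^{n-m}}{\Theta(z)},\tag{7}$$

by Jacobi's triple product. For $U=u$, translation replaces $z$ by $zq^u$, and $\Theta(zq^u)=z^{-u}q^{-u(u+1)/2}\Theta(z)$. With $v=u+n-m$ this gives

$$P\{V=v,M_t=m,N_t=n\}=\frac{z^vq^{v(v+1)/2}}{\Theta(z)}\cdot(q)_\infty a_nb_mq^{-(n-m)(n-m+1)/2}.$$

The first factor sums to one. So $(M_t,N_t)$ is independent of $V(t)$ and has distribution (5), whatever the value of $t$.

For bounded $t$ and large $r$, exactly $r+1+V(t)$ of $Y_{-r},\dots,Y_r$ are at most $t$. The medians thus eventually equal $\tilde Y=\min\{t:V(t)\ge0\}$, which has the stated distribution. Since $V(t)-j$ is distributed as $V(t-j\delta)$, (2) yields

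$$P\{\hat\theta(0)\le t\}=P\{V(t)\ge N_t-M_t\}=\sum_jP\{N-M=j\}\,P\{\tilde Y\le t-j\delta\}.$$

This is (6). By translation and (2),

$$E(Y_0-\hat\theta(0))^+=\int_{\mathbb R}P\{\hat\theta(0)\le t<Y_0\}\,dt=\int_0^\delta\sum_kP\{\hat\theta(k)\le t<Y_k\}\,dt=\delta EM,$$

and likewise for the negative part.

Finally, let $\delta=\beta/r$ and $k_t=\{t-\log(p/(1-p))\}/\delta$. At distances exceeding $r/8$ from $k_t$, the mean increments of $S$ in the outward direction are bounded below by a positive constant. The Hoeffding bound gives $P\{|U-k_t|>r/4\}=O(e^{-cr})$. So the two distribution functions differ by $O(e^{-cr})$ when $|k_t|\le r/2$, and at $k_t=\pm r/2$ both are within $O(e^{-cr})$ of $1$ or $0$. Monotonicity covers the remaining $t$. ∎

The distribution function at $t$ depends only on the indicators $I_{\{Y_k\le t\}}$. It is therefore the same for any proportional odds model in which $\{Y_k\le t\}$ has odds $z(t)q^k$, with $z(t)$ replacing $e^t$. Further, $\hat\theta(k)\le t$ says that the antitonic least squares fit to these indicators is at least $p$ at $k$ (cf. Mösching and Dümbgen (2020)). Varying $p$ thus gives the exact distribution of binary isotonic regression under a logistic response curve on this design.

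For the median, (4) has a closed form solution. Let

$$A(w)=\sum_{n\ge0}\frac{q^{n(n-1)}(-w)^n}{(q)_n},\qquad\frac1{A(w)}=\sum_{n\ge0}c_nw^n,\qquad B(x)=\sum_{n\ge0}c_nq^{n(n+1)}x^n.$$

The values $A(-q)$ and $A(-q^2)$ are the two Rogers–Ramanujan series.

**THEOREM 2.** Assume (3) and let $p=1/2$. Then

$$P\{M=m,N=n\}=(q)_\infty\,c_mc_n\,q^{(m+n)(m+n+1)/2+n},\tag{8}$$

$$P\{t-\delta<\hat\theta(0)\le t\}=(q)_\infty\,\frac{B(qz)\,B(1/(qz))}{\Theta(z)}.\tag{9}$$

For complex $y\ne0$, integrating over a sufficiently small circle about zero,

$$E\,y^{N-M}=\frac{(q)_\infty}{2\pi i}\oint\frac{\Theta(1/w)}{A(qyw)\,A(w/y)}\,\frac{dw}w.$$

Moreover, $E\,e^{\hat\theta(0)}=\delta/(1-e^{-\delta})$.

*Proof.* Here $g_n=2n\pm1$. Substituting $a_n=q^{n^2+2n}c_n$ or $b_n=q^{n^2}c_n$ turns (4) into $\sum_j(-1)^jq^{j(j-1)}c_{n-j}/(q)_j=0$, which is the recursion for the coefficients of $1/A$. So (5) becomes (8), and the integral follows by taking a constant term. The left side of (9) is $P\{U(t)=0\}$, which is the sum of (7) over $m$ and $n$.

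Interchanging $m$ and $n$ in (8) shows that $Ee^{\delta(N-M)}=1$. Also $e^tP\{V(t)=0\}=e^\delta P\{V(t)=1\}$ and $P\{V(t)=v\}=P\{t-\delta<\tilde Y+v\delta\le t\}$. Integrating over $t$ gives $(e^\delta-1)Ee^{\tilde Y}=\delta e^\delta$. Now use (6). ∎

**3. TAIL PROBABILITIES OF THE $\ell_1$ ESTIMATOR.** We keep $p=1/2$ and drop (3). Let $Y_{r1},\dots,Y_{rr}$ be independent observations at the points $k/r$, and let $\hat\theta_r$ be any nondecreasing function that agrees with (1) at those points. For a threshold $t$, suppose that $\{Y_{rk}\le t\}$ has log odds $\lambda(k/r)$. We assume that $\gamma=-\lambda'$ satisfies

$$K^{-1}\le\gamma(x)\le K,\qquad|\gamma(x)-\gamma(x')|\le K|x-x'|\qquad(x,x'\in[0,1]).\tag{10}$$

Suppose that $\lambda(x_t)=0$, so that $t$ is a median at $x_t$, and let $x_0$ be an observation point with

$$K^{-1}\le x_0<x_t\le1-K^{-1},\qquad r^{1/3}(x_t-x_0)\to\infty.\tag{11}$$

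Everything except $K$ may depend on $r$. Let $\zeta_1>\zeta_2$ be the two largest zeros of the Airy function Ai, so that $\zeta_1\approx-2.338$.

**THEOREM 3.** If (10) and (11) hold and $\lambda_0=\lambda(x_0)$, then as $r\to\infty$,

$$P\{\hat\theta_r(x_0)>t\}\sim\frac{(1-e^{-\lambda_0})\sqrt{\cosh(\lambda_0/2)}}{2\,\mathrm{Ai}'(\zeta_1)\{\cosh(\lambda_0/2)-1\}}\cdot\frac{\gamma(x_0)^{1/2}}{\gamma(x_t)^{1/6}\,r^{1/3}}\,\exp\Big\{-r\int_{x_0}^{x_t}\log\cosh\frac{\lambda(x)}2\,dx+\frac{\zeta_1r^{1/3}}2\int_{x_0}^{x_t}\gamma(x)^{2/3}dx\Big\}.\tag{12}$$

*Proof.* We regard each step of the walk as a step of the logistic model with the local slope, and follow the leading eigenvector as that slope changes. The exact solution supplies the constant. Because about $r$ eigenvalues are multiplied, we need the Airy approximation to $A$ with one correction term.

**Lemma 1.** Let $\varepsilon=\delta^{1/3}$ and $w(y)=\frac14q^{3/2}e^{-\varepsilon^2y}$, and define an entire function $f_\delta$ by

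$$A(w(y))=2\sqrt\pi\,\delta^{-1/6}\,2^{y/\varepsilon}\exp\{(\log^22-\pi^2/12)/\delta\}\,f_\delta(y).$$

As $\delta\to0$, $f_\delta(y)=(1+\varepsilon y^2/4)\mathrm{Ai}(y)+O(\varepsilon^2)$, uniformly on compact subsets of $\mathbb C$.

*Proof.* Put $v=\varepsilon^2y+\delta/2$ and $\xi=\varepsilon+i\tau$. Euler's identity $\prod_{k\ge0}(1-xq^k)=\sum_n(-x)^nq^{n(n-1)/2}/(q)_n$ and termwise integration give

$$A(w(y))=(2\pi\delta)^{-1/2}\int_{\mathbb R}e^{(\xi-\log2-v)^2/(2\delta)}\prod_{k\ge0}\big(1-\tfrac12e^{-\xi}q^{k+1/2}\big)\,d\tau.$$

The logarithm of the product is

$$-\sum_{k\ge1}\frac{(e^{-\xi}/2)^k}{2k\sinh(k\delta/2)}=-\delta^{-1}\mathrm{Li}_2(e^{-\xi}/2)+O(\delta),$$

uniformly in $\tau$. Set

$$\Phi(\xi)=\xi^2/2-\xi\log2+\mathrm{Li}_2(1/2)-\mathrm{Li}_2(e^{-\xi}/2)=\xi^3/3-\xi^4/4+O(\xi^5).$$

Using $\mathrm{Li}_2(1/2)=\pi^2/12-\frac12\log^22$ and writing $\omega=1+i\sigma$, we obtain

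$$f_\delta(y)=\frac{e^{v^2/(2\delta)}}{2\pi}\int_{\mathbb R}\exp\{\Phi(\varepsilon\omega)/\delta-y\omega-\varepsilon\omega/2+O(\delta)\}\,d\sigma.$$

Since $1-\cos k\tau\le k^2\tau^2/2$, for small $\varepsilon$ we have

$$\operatorname{Re}\Phi(\varepsilon+i\tau)-\Phi(\varepsilon)\le-\frac{\tau^2}2\Big(1-\frac1{2e^\varepsilon-1}\Big)\le-\frac{\varepsilon\tau^2}2.$$

Thus $|e^{\Phi(\varepsilon\omega)/\delta}|\le Ce^{-\sigma^2/2}$, and the range $|\sigma|>\varepsilon^{-1/4}$ is negligible. Elsewhere the integrand is

$$e^{\omega^3/3-y\omega}\{1-\varepsilon\omega/2-\varepsilon\omega^4/4+O(\varepsilon^2|\omega|^8)\}.$$

So the integral divided by $2\pi$ is $\mathrm{Ai}+\varepsilon\mathrm{Ai}'/2-\varepsilon\mathrm{Ai}^{(4)}/4+O(\varepsilon^2)$. The lemma follows from $\mathrm{Ai}^{(4)}=2\mathrm{Ai}'+y^2\mathrm{Ai}$ and $v^2/(2\delta)=\varepsilon y^2/2+O(\varepsilon^2)$. ∎

On $\ell^2\{1,2,\dots\}$ let $Hf(h)=\{f(h-1)+f(h+1)\}/2$, with $f(0)=0$. Let $D$ be multiplication by $q^{h/4}$, let $T=DHD$, and let $\mathbf e$ be the unit vector at $h=1$. The operator $T$ is compact and self-adjoint, with norm at most one. Denote its largest eigenvalue by $\Lambda$ and the corresponding positive unit eigenvector by $\phi$.

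**Lemma 2.** As $\delta\to0$, the following hold.

(a) $A$ has a unique zero $w_1$ of least modulus. It is simple, and $w_1=w(y_1)$ with $y_1=\zeta_1+O(\varepsilon^2)$.

(b) $\Lambda=e^{\varepsilon^2y_1/2}$, the eigenvalues $\pm\Lambda$ are simple, and the rest of the spectrum has modulus at most $(1-c\varepsilon^2)\Lambda$.

(c) $\phi(1)^2\sim\delta$ and $\|(I-D^2)\phi\|=O(\varepsilon^2)$.

*Proof.* For complex $s\ne0$ put $w=q^{3/2}/(4s^2)$ and $\chi(h)=(2s)^{-h}q^{h^2/4}A(q^hw)$. Then $\chi$ is a nonzero element of $\ell^2$. The relation $A(w)=A(qw)-wA(q^2w)$ gives

$$(s-T)\chi=\tfrac12q^{1/4}A(w)\,\mathbf e.\tag{13}$$

An eigenvector of $T$ is determined by its first coordinate, which is therefore nonzero. So eigenvalues are simple, and by (13) $s$ is an eigenvalue exactly when $A(w)=0$. In particular, every zero of $A$ is $w(y)$ for a real $y\le0$, and it corresponds to the eigenvalues $\pm e^{\varepsilon^2y/2}$. By Lemma 1 and Hurwitz's theorem, the two largest such $y$ are simple zeros of $f_\delta$, equal to $\zeta_1+O(\varepsilon^2)$ and $\zeta_2+O(\varepsilon^2)$. This proves (a) and (b).

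By (13), $\langle\mathbf e,(s-T)^{-1}\mathbf e\rangle=A(qw)/(sA(w))$. Take the residue at $\Lambda$ and note that $qw(y)=w(y+\varepsilon)$. This gives

$$\phi(1)^2=\frac{A(qw_1)}{-2w_1A'(w_1)}=\frac{\varepsilon^2f_\delta(y_1+\varepsilon)}{f_\delta'(y_1)}\sim\varepsilon^3.$$

Next, the inequality $2ab\le a^2+b^2$ yields

$$\Lambda\sum h\phi(h)^2=\sum(h+\tfrac12)(D\phi)(h)(D\phi)(h+1)\le\sum hq^{h/2}\phi(h)^2.$$

Hence $\Sigma=\sum h(1-q^{h/2})\phi(h)^2$ is at most $(1-\Lambda)\sum h\phi(h)^2$. For $h\ge C/\varepsilon$ we have $1-q^{h/2}\ge2(1-\Lambda)$. So $\Sigma\le\Sigma/2+(1-\Lambda)C/\varepsilon$, and $\Sigma=O(\varepsilon)$. Finally, $\|(I-D^2)\phi\|^2\le\delta\Sigma/2=O(\varepsilon^4)$. ∎

We return to the theorem. Extend $\lambda$ to $\mathbb R$ by its tangent lines at $0$ and $1$. Put $\lambda_k=\lambda(x_0+k/r)$ and $\delta_k=\lambda_k-\lambda_{k+1}$. Let $S$ be the doubly infinite walk whose $k$th step equals $\xi=\pm1$ with probability $e^{-\lambda_k\xi/2}/\{2\cosh(\lambda_k/2)\}$. From now on $\varepsilon=r^{-1/3}$, so that $\delta_k\asymp\varepsilon^3$ and $\delta_{k+1}-\delta_k=O(\varepsilon^6)$. We have $P\{U=0\}=LR$, where

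$$L=P\{S_k\ge0\text{ for all }k<0\},\qquad R=P\{S_k>0\text{ for all }k>0\}.$$

The main step is to show that, whenever $\lambda_0=O(1)$ and $\lambda_0/\varepsilon\to\infty$,

$$R\sim\frac{\delta_0^{1/2}(\gamma(x_t)/r)^{-1/6}}{2\,\mathrm{Ai}'(\zeta_1)}\prod_{k\ge1,\ \lambda_k>0}\rho_k,\qquad\rho_k=\frac{\exp(\zeta_1\delta_k^{2/3}/2)}{\cosh(\lambda_k/2)}.\tag{14}$$

Let $\nu$ be the last index with $\lambda_\nu\ge\varepsilon$. Then $\nu\varepsilon^2\to\infty$ and $\nu=O(\varepsilon^{-3})$. Write $D_k,T_k,\Lambda_k,\phi_k$ for the objects of Lemma 2 with $\delta=\delta_k$. Set $v_1=D_1\mathbf e$ and $v_{k+1}=D_{k+1}HD_kv_k$. Let $u(h)$ be the probability that the walk, started from $h$ at time $\nu$, stays positive. Summation by parts in the probability of a path gives

$$R\prod_{k=1}^\nu\cosh(\lambda_k/2)=\tfrac12\langle v_\nu,m\rangle,\qquad m(h)=e^{(\delta_\nu/4-\lambda_\nu/2)h}u(h).\tag{15}$$

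Note that $\|m\|=O(\varepsilon^{-1/2})$.

The matrices $T_{k+1}-T_k$ and $\Delta_k=D_{k+1}HD_k-T_k$ are tridiagonal, and their entries in row or column $h$ are $O(\varepsilon^3(1-e^{-\delta_kh/2}))$. Their norms are thus $O(\varepsilon^3)$. By Lemma 2(c), they and their transposes map $\phi_k$, and its even and odd parts, to vectors of norm $O(\varepsilon^5)$. In particular $\|(T_{k+1}-\Lambda_k)\phi_k\|=O(\varepsilon^5)$. Since $\Lambda_{k+1}-\Lambda_k=O(\varepsilon^4)$, the gap in Lemma 2(b) and positivity give $\|\phi_{k+1}-\phi_k\|=O(\varepsilon^3)$.

The vector $v_k$ is supported on $h\equiv k\pmod2$. Let $\varphi_k$ and $\varphi_k'$ be the restrictions of $\sqrt2\phi_k$ to this parity and to the other one. Both are unit vectors, and $T_k\varphi_k=\Lambda_k\varphi_k'$. Write

$$v_k\Big/\prod_{1\le j<k}\Lambda_j=\alpha_k\varphi_k+\psi_k,\qquad\psi_k\perp\varphi_k.$$

Then $T_k\psi_k/\Lambda_k$ is orthogonal to $\varphi_k'$ and has norm at most $(1-c\varepsilon^2)\|\psi_k\|$. Also $\langle\varphi_{k+1},\varphi_k'\rangle=1-O(\varepsilon^6)$. Projecting $v_{k+1}=(T_k+\Delta_k)v_k$ on $\varphi_{k+1}$ and on its orthogonal complement, we find, with a smaller $c$,

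$$|\alpha_{k+1}-\alpha_k|\le C\varepsilon^5|\alpha_k|+C\varepsilon^3\|\psi_k\|,\qquad\|\psi_{k+1}\|\le(1-c\varepsilon^2)\|\psi_k\|+C\varepsilon^3|\alpha_k|.\tag{16}$$

Initially $\alpha_1\sim(2\delta_0)^{1/2}\asymp\varepsilon^{3/2}$. Let $k_0=\lceil\varepsilon^{-2}\rceil$. We have $0\le v_k\le H^{k-1}\mathbf e$, and $\|H^{k-1}\mathbf e\|^2=O(k^{-3/2})$ by the formula for the Catalan numbers. So $|\alpha_k|+\|\psi_k\|=O(k^{-3/4})$ for $k\le k_0$. By (16), $\alpha_{k_0}-\alpha_1=O(\varepsilon^{5/2})$. For $k_0\le k\le\nu$, as long as the preceding $|\alpha_j|$ do not exceed $2\alpha_1$, (16) gives

$$\|\psi_k\|\le C\varepsilon^{3/2}\{(1-c\varepsilon^2)^{k-k_0}+\varepsilon\},\qquad|\alpha_k-\alpha_1|\le C\varepsilon^{5/2}.$$

For large $r$ the second bound keeps $|\alpha_k|$ below $2\alpha_1$, so both hold up to $\nu$. Substituting in (15),

$$R\prod_{k=1}^\nu\frac{\cosh(\lambda_k/2)}{\Lambda_k}=(\delta_0/2)^{1/2}\{\langle\varphi_\nu,m\rangle+o(\varepsilon^{-1/2})\}.\tag{17}$$

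To evaluate the inner product, put $\delta=\delta_\nu$ and $l=\lambda_\nu$. Define $u^*$ and $m^*$ by replacing $\lambda_{\nu+j}$ with $l-j\delta$ for $j\ge1$. The change in the $j$th log odds is $O(j^2/r^2)$, so the Kullback–Leibler divergence between the two laws of the first $r^{3/4}$ steps is $O(r^{-1/4})$. For $j\ge r^{3/4}$, the mean of $S_{\nu+j}-S_\nu$ is at least $c\min(j^2/r,j)$ under either law. By Hoeffding's inequality, a visit to zero at such a time has probability tending to zero. Hence $\sup_h|u-u^*|\to0$ and $\|m-m^*\|=o(\varepsilon^{-1/2})$.

Now hold $r$ fixed and consider model (3) with threshold $l+n\delta$, where $n\to\infty$ with the parity of $\nu$. Mark its log odds and its probability $R$ with an asterisk. Applying (15) at time $n$, and using Lemma 2(b),

$$\Gamma:=\lim_nR^*\prod_{k=1}^n\frac{\cosh(\lambda_k^*/2)}\Lambda=\frac{q^{1/4}\phi(1)}{\sqrt2\,\Lambda}\langle\varphi_\nu,m^*\rangle.\tag{18}$$

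On the other hand, the first factor in (7) gives $R^*=B(qz)/\prod_{k\ge1}(1+zq^k)$ with $z=e^{l+n\delta}$. By Lemma 2(a), $c_jw_1^j\to C_0=-1/(w_1A'(w_1))$. Put $\mu=l+2\log(2\Lambda)-\delta/2$. By Poisson summation,

$$B(qz)\sim C_0\sum_{j\in\mathbb Z}e^{-\delta j^2+(n\delta+\mu)j}=C_0\sqrt{\pi/\delta}\;e^{(n\delta+\mu)^2/(4\delta)}\{1+O(e^{-\pi^2/\delta})\}.$$

Since $\cosh(x/2)/(1+e^x)=e^{-x/2}/2$, the terms involving $n$ cancel, and

$$\Gamma=\frac{C_0\sqrt{\pi/\delta}\;e^{\mu^2/(4\delta)}}{\prod_{k\ge1}(1+e^lq^k)}\{1+O(e^{-\pi^2/\delta})\}.$$

Let $r\to\infty$, and recall that $l\asymp\delta^{1/3}$. Lemma 1, Lemma 2(b) and the trapezoidal rule give, respectively,

$$C_0\sim\frac{\delta^{5/6}\,2^{-y_1/\delta^{1/3}}}{2\sqrt\pi\,\mathrm{Ai}'(\zeta_1)}\,e^{(\pi^2/12-\log^22)/\delta},$$

$$\frac{\mu^2}{4\delta}=\frac{(\log2+l/2)^2}\delta+\frac{y_1(\log2+l/2)}{\delta^{1/3}}-\frac{\log2}2+o(1),$$

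$$\sum_{k\ge1}\log(1+e^lq^k)=\frac{\pi^2/12+l\log2+l^2/4+l^3/24}\delta-\frac{\log2}2+o(1).$$

Therefore

$$\Gamma\sim\frac{\delta^{1/3}}{2\,\mathrm{Ai}'(\zeta_1)}\exp\Big\{-\frac{l^3}{24\delta}+\frac{\zeta_1l}{2\delta^{1/3}}\Big\}\sim\frac{\delta^{1/3}}{2\,\mathrm{Ai}'(\zeta_1)}\prod_{k>\nu,\ \lambda_k>0}\rho_k.$$

By (18), $\langle\varphi_\nu,m^*\rangle\sim(2/\delta)^{1/2}\Gamma\asymp\varepsilon^{-1/2}$, so the error term in (17) is negligible. Also $\delta\sim\gamma(x_t)/r$, and $\log\Lambda_k=\zeta_1\delta_k^{2/3}/2+O(\varepsilon^4)$ with $\nu\varepsilon^4\to0$. This proves (14).

Next we estimate $L$. Read backwards from zero, the walk steps up with odds at least $e^{\lambda_0}$, so gambler's ruin gives $L\ge1-e^{-\lambda_0}$. During its first $k_0$ steps the odds are at most $e^{\bar\lambda}$, with $\bar\lambda=\lambda_0+O(\varepsilon)$. Under constant odds $e^{\bar\lambda}$, a path ending at $-1$ is less likely than under fair odds. So a first visit to $-1$ at a finite time after $k_0$ has probability $O(k_0^{-1/2})$. It follows that $L=1-e^{-\lambda_0}+O(\varepsilon)\sim1-e^{-\lambda_0}$.

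These estimates apply to the shifted sequences as well. For any fixed $K_1\ge1$, uniformly in $1\le j\le K_1r$,

$$\frac{P\{U=-j\}}{P\{U=0\}}\sim\frac{1-e^{-\lambda_{-j}}}{1-e^{-\lambda_0}}\Big(\frac{\delta_{-j}}{\delta_0}\Big)^{1/2}\prod_{-j<k\le0}\rho_k.$$

Because $r\lambda_0^3\to\infty$, the right side is at most $C(1+j\lambda_0^2)\cosh(\lambda_0/2)^{-j}$. It is asymptotic to $\cosh(\lambda_0/2)^{-j}$, uniformly while $j\lambda_0^2$ is bounded. The Hoeffding bound gives $P\{U<-K_1r\}=O(e^{-cK_1r})$ with $c$ free of $K_1$. For large $K_1$ this is negligible beside $P\{U=0\}\ge e^{-Cr}$. As $\log\cosh(\lambda_0/2)\asymp\lambda_0^2$ and $rx_0\lambda_0^2\to\infty$, summing over $j$ yields

$$P\{-rx_0\le U<0\}\sim P\{U<0\}\sim\frac{LR}{\cosh(\lambda_0/2)-1}.\tag{19}$$

It remains to return to the finite design, for which $\{\hat\theta_r(x_0)>t\}=\{U'<0\}$. This event and $\{U\le r-rx_0\}$ are increasing in the steps of $S$, and together they imply $U<0$. Harris's inequality gives

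$$P\{-rx_0\le U<0\}\le P\{U'<0\}\le\frac{P\{U<0\}}{P\{U\le r-rx_0\}}.$$

The denominator tends to one by (11) and the Hoeffding bound. Finally,

$$\sum_{k\ge1,\ \lambda_k>0}\log\rho_k=-r\int_{x_0}^{x_t}\log\cosh\frac\lambda2+\frac12\log\cosh\frac{\lambda_0}2+\frac{\zeta_1r^{1/3}}2\int_{x_0}^{x_t}\gamma^{2/3}+o(1)$$

by the trapezoidal rule. With (14) and (19), this proves (12). ∎

Let $Z$ have Chernoff's distribution, that of the maximizer of $W(s)-s^2$ for two-sided standard Brownian motion $W$.

**COROLLARY.** Let $Y_{rk}-\theta(k/r)$ be independent with distribution function $G$. Suppose that $\theta\in C^3[0,1]$ and $G\in C^3(\mathbb R)$ have positive first derivatives, and that $G(0)=1/2$. Fix $x_0\in(0,1)$ and put

$$\beta=\theta'(x_0),\qquad\eta=G'(0),\qquad\kappa=\frac{\eta G''(0)}{2\beta}-\frac{\eta^2\theta''(x_0)}{6\beta^3}.$$

If $s\to0$ and $x=(r\eta^2/\beta)^{1/3}s\to\infty$, then

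$$\frac{P\{\hat\theta_r(x_0)-\theta(x_0)>s\}}{P\{Z>x\}}=\exp\{-\kappa rs^4+O(rs^5)+o(1)\}.$$

The ratio tends to one if $x=o(r^{1/12})$. When $\kappa\ne0$, it does so only in that case.

*Proof.* Take $t=\theta(x_0)+s$ and apply (12) at the observation points on either side of $x_0$. Since $s\to0$ and $rs\to\infty$, moving $x_0$ by $1/r$ changes the right side by a factor $1+o(1)$. So (12) holds at $x_0$ itself.

Use $y=\theta(\cdot)-\theta(x_0)$ as the variable of integration. The Jacobian is $\beta^{-1}-\theta''(x_0)y/\beta^3+O(y^2)$, and

$$\log\cosh(\lambda/2)=2\eta^2(s-y)^2+2\eta G''(0)(s-y)^3+O(s^4).$$

Also $\gamma=4\eta\beta+O(s)$ and $\lambda_0\sim4\eta s$. The exponent in (12) is therefore

$$-\tfrac23x^3+2^{1/3}\zeta_1x-\kappa rs^4+O(rs^5+r^{1/3}s^2),$$

where $r^{1/3}s^2\le rs^5+r^{-1/15}$. The factor in front is asymptotic to $4^{1/3}/(x\,\mathrm{Ai}'(\zeta_1))$. By Groeneboom (1989, Corollary 3.4), the density of $Z$ is asymptotic to $\frac124^{4/3}x\exp(-\frac23x^3+2^{1/3}\zeta_1x)/\mathrm{Ai}'(\zeta_1)$. Hence

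$$P\{Z>x\}\sim\frac{4^{1/3}}{x\,\mathrm{Ai}'(\zeta_1)}\exp\{-\tfrac23x^3+2^{1/3}\zeta_1x\},$$

and the corollary follows. ∎

Theorem 1 holds for every percentile, but Theorem 3 has been proved only for the median, where both steps of the walk have the same length. For other $p$ we expect overshoots to enter the constant in (12). Whether that constant can be read from the recursion (4) remains open.

## ABSTRACT

For a linear regression function, logistic errors and a doubly infinite equally spaced design, we find the exact distribution of the monotone percentile regression estimate at a point. It is that of the overall sample median plus an independent lattice variable. For the $\ell_1$ estimate it is a deformation of Chernoff's distribution in which the Rogers–Ramanujan function replaces the Airy function. As an application, we obtain upper tail probabilities of the $\ell_1$ estimate with relative error tending to zero. This holds at interior points and thresholds, for equally spaced designs and conditional log odds with a Lipschitz, nonvanishing slope.
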